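# Hessians stop being easy to invert when networks stop being skinny

Claude

*Autonomous unpublished manuscript*

## Abstract

The damped Newton system $(H+\epsilon I)\xi=b$ of a deep net of constant width can be solved exactly for a constant multiple of the cost of a gradient. We prove a converse. If a network with quadratic activations has a $k\times k$ grid as a minor, every exact arithmetic algorithm for this system needs $\Omega(k^2\log k)$ operations. Hence a minor-closed family of architectures has a linear-time solver if and only if its treewidth is bounded. A tall net of depth $L$ and width $a$ with two inputs per neuron can need $\Omega(La\log a)$ operations, and a constant-width net that uses each parameter twice can need $\Omega(L\log L)$. The grid bound also holds for ordinary positive definite systems. It is unconditional, and raising its order would prove that matrices cannot be multiplied in quadratic time.

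## 1 Introduction

Multiplying a vector by the Hessian of a network costs a constant number of gradients, whatever the architecture [2]. Rahimi [1] showed that applying the inverse of the damped Hessian is just as cheap when the network is tall and skinny. With $L$ layers of $a$ activations and $p$ parameters each, it takes $O(L\max(a,p)^3)$ operations. Related algorithms exist for optimal control [3], for computational graphs of small treewidth [4], and for programs whose steps are invertible [5]. Rahimi also remarks that Pearlmutter's method appears to have no counterpart for the inverse. This article asks how much of the skinniness assumption can be dropped before linear time becomes impossible.

Earlier lower bounds do not answer this question. Some restrict the algorithm. Hoffman, Martin and Rose [7] proved that Gaussian elimination on a $k\times k$ grid creates $\Omega(k^2\log k)$ nonzeros in every pivot order, matching George's nested dissection [6]. Demmel [8] treats a wider class of factorization methods, and Dereziński, Epperly and Meyer [9] treat solvers that only see matrix-vector products. Other bounds allow every algorithm but are relative. Andrews [10] showed that multiples of the dense determinant are as hard as matrix multiplication, and Curticapean and Wang [11] showed that counting planar perfect matchings is as hard as dense determinants. Such bounds exceed the input size by an unbounded factor only if the dense problem does.

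We show that $\Omega(k^2\log k)$ bounds the running time of every exact arithmetic algorithm, with no hypothesis on matrix multiplication. We know of no earlier unconditional superlinear bound for grid systems in this model. The bound is inherited through graph minors, so it applies to every architecture of large treewidth.

The proof ends with the degree bound of Strassen and Baur [12, 13]. Two obstacles come first. A solver yields only an unknown multiple of a determinant. We handle this with the degeneration to leading minors of Andrews and Forbes [14]; see also Fassarella and Pereira [15] on gradient degrees of multiples. We also need equations with $k^{\Omega(k^2)}$ solutions that fit inside a planar grid. For these we use paths of the kind introduced by Christ, Pálvölgyi and Stojaković [16]. Bodwin et al. [17] study incidence matrices of shortest paths through trace bounds. We need a determinant bound with no logarithmic loss in the exponent, and proving it is the main technical step.

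## 2 Overview

The argument has five steps.

1. Clear the denominators of a solver. This gives a cheap polynomial that vanishes wherever $H+\epsilon I$ is singular.
2. Pass to a limit in which the network's matrix becomes an arbitrary symmetric matrix supported on a grid.
3. Specialize its determinant to the square of $\det(C-\Phi(u))$, where $C$ is a dense matrix of variables and $\Phi(u)$ is a long product of band matrices.
4. Choose $\Phi$ so that prescribing some of its entries leaves $k^{\Omega(k^2)}$ isolated choices of $u$.
5. Turn each choice into a solution of a quadratic system built from the cheap polynomial, and apply Bézout's theorem.

## 3 Notation

An architecture is a directed acyclic graph $G=(V,E)$. Neuron $v$ computes
$$s_v=\beta_v+\sum_{u\to v}w_{uv}z_u,\qquad z_v=\tfrac12s_v^2 .$$
The loss is $\frac12\sum_{v\text{ a sink}}(z_v-y_v)^2$, and the training input is absorbed into the biases. There are $N=|V|+|E|$ parameters $x=(\beta,w)$, and $H$ is the Hessian with respect to all of them. Gradients and Hessian-vector products cost $O(N)$. We fix any $\epsilon>0$. Minors and treewidth refer to the undirected graph.

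An algorithm is a finite computation tree using $+,-,\times,/$, real constants and sign tests. Each operation and each output costs one unit. We only require exact answers on *some nonempty open set* of inputs. The algorithm may therefore pivot, and it may assume that the matrix is positive definite and well conditioned. Let $T(G)$ be the least cost of computing $(H+\epsilon I)^{-1}b$ from $(x,y,b)$. Then $T(G)\ge N$.

By shrinking the open set we can fix the outcome of every test. So we may assume that the algorithm is a straight-line program, and that its correctness is an identity of rational functions.

Let $A_G$ be the symmetric matrix with independent variables on the diagonal and on the edges of $G$, and zeros elsewhere. Put $\Delta_G=\det A_G$.

A solution of a square system of complex equations is *regular* if the Jacobian there is nonsingular. Regular solutions are isolated, and they survive small perturbations of the equations.

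## 4 The lower bound

**Claim 1.** *There is an absolute constant $c>0$ with the following property. If the disjoint union of $\mu$ grids of size $k\times k$ is a minor of $G$, then*
$$T(G)\ge c\,\mu k^2\log k .$$
*The same bound holds for computing $A_G^{-1}b$ from $(A_G,b)$.*

Sections 5 and 6 prove this, with three derivations deferred to the appendices. Section 7 draws the consequences.

## 5 From a solver to a determinant

Say that a nonzero complex polynomial $F$ *covers* $f$ if it vanishes at every zero of $f$. Equivalently, $f$ divides a power of $F$.

Consider the polynomials computable without division using $m$ multiplications, when constants and linear combinations are free. Let $\mathcal P_m$ be their closure in the space of polynomials of degree at most $2^m$. Membership in $\mathcal P_m$ is preserved by scaling and by affine substitution. Define $\kappa(f)$ as the least $m$ for which $\mathcal P_m$ contains a cover of $f$.

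**Observation 1.** *Let $\mathcal K(\theta)$ be a polynomial matrix with nonzero determinant. If a program of length $T$ computes $\mathcal K(\theta)^{-1}b$, then $\kappa(\det\mathcal K)\le4T$.*

*Proof.* Carry each value as a numerator and a denominator, using at most three multiplications per step. Let $F(\theta,b)\ne0$ be the product of the denominators of the outputs. It takes at most $4T$ multiplications, and $\mathcal K\xi=Fb$ for a polynomial vector $\xi$.

If $\mathcal K(\theta)$ is singular, then $F(\theta,b)=0$ for every $b$ outside its range, and so for every $b$. Now fix $b$ such that $F(\cdot,b)\neq0$. ∎

**Observation 2.** *Let $\phi_t(u)$ be affine in $u$, with coefficients that are Laurent polynomials in $t$. If $f(\phi_t(u))=t^e(f_0(u)+O(t))$ with $f_0\ne0$, then $\kappa(f_0)\le\kappa(f)$.*

*Proof.* Let $F\in\mathcal P_m$ cover $f$. Choose $\theta_0$ with $F(\phi_1(0)+\theta_0)\ne0$, and replace $\phi_t$ by $\phi_t+t^q\theta_0$. For large $q$ this does not change $f_0$, and it ensures that $F\circ\phi_t\neq0$.

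The lowest coefficient $F_0$ of $F\circ\phi_t$ in $t$ is a limit of scalar multiples of $F\circ\phi_t$, so $F_0\in\mathcal P_m$. Lowest coefficients multiply, so $f_0$ divides a power of $F_0$. ∎

**Observation 3.** *If $G'$ is a minor of $G$, then $\kappa(\Delta_{G'})\le\kappa(\Delta_G)$.*

*Proof.* We apply Observation 2. To delete an edge, set its entry to $0$. To delete an isolated vertex, set its diagonal entry to $1$.

To contract $uv$, place each variable of $A_{G/uv}$ at one corresponding vertex or edge of $G$, and add $t^{-1}(e_u-e_v)(e_u-e_v)^\top$. In the associated quadratic form, replace the coordinate $\xi_u$ by $\xi_u-\xi_v$. Then $t^{-1}$ occurs in a single diagonal entry, and the determinant is $t^{-1}\Delta_{G/uv}+O(1)$. ∎

Next we compute the Hessian. Let $d_v$ be the derivative of the loss with respect to $z_v$. Thus $d_v=z_v-y_v$ at a sink, and $d_u=\sum_{u\to v}w_{uv}s_vd_v$ elsewhere. Define matrices by their nonzero entries, one for each edge $u\to v$:
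$$W_{vu}=w_{uv}s_u,\qquad Z_{v,uv}=z_u,\qquad B_{u,uv}=d_vs_vs_u .$$
Put $M=I-W$ and $D=\operatorname{diag}(d_v+s_v^2[v\text{ is a sink}])$. Since $W$ is nilpotent, $\det M=1$.

Move the parameters along a line with velocity $\dot x=(\dot\beta,\dot w)$. Then
$$M\dot s=\dot\beta+Z\dot w,\qquad \ddot z_v=\dot s_v^2+s_v\sum_{u\to v}(2\dot w_{uv}s_u\dot s_u+w_{uv}\ddot z_u).$$
Multiply the second equation by $d_v$ and sum over $v$. The terms $\ddot z_u$ of non-sinks cancel. The loss has second derivative $\sum_{\text{sinks}}(s_v^2\dot s_v^2+d_v\ddot z_v)$, so
$$\dot x^\top H\dot x=\dot s^\top D\dot s+2\dot s^\top B\dot w.\tag{1}$$

**Claim 2.** $\kappa(\Delta_G)=O(T(G))$.

*Proof.* Take new independent variables $\theta=(W,d,\tau)$, where the vector $\tau$ is supported on the sinks. Set
$$\lambda=\Big(\prod_vd_v\Big)M^{-\top}\tau,\qquad s_u=\lambda_u/d_u,\qquad w_{uv}=W_{vu}/s_u,$$
followed by $z_v=s_v^2/2$, $\beta_v=s_v-\sum_uw_{uv}z_u$, and $y_v=z_v-d_v$ at sinks. This takes $O(N)$ operations. Each $s_u$ is a polynomial in $\theta$, and it is nonzero because $u$ reaches a sink.

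At a non-sink, $\lambda_u=\sum_vW_{vu}\lambda_v$. Dividing by $s_u$ shows that $d$ is the backpropagated derivative of the resulting network. So $\theta\mapsto(x,y)$ has a rational left inverse. The two spaces have equal dimension, so the image is Zariski dense. We can therefore compose the solver with this map without dividing by the zero function.

By (1), $H$ is polynomial in $\theta$. Observation 1 gives $\kappa(\det(H+\epsilon I))=O(T(G)+N)=O(T(G))$.

At $\tau=0$ we have $s=0$ and $Z=B=0$. Hence $H=M^{-\top}DM^{-1}\oplus0$, and
$$\det(H+\epsilon I)=\epsilon^{|E|}\det(D+\epsilon M^\top M).$$
Substitute $W_{vu}=-t(A_G)_{uv}/\epsilon$ and $d_v=-\epsilon+t(A_G)_{vv}$. The last matrix becomes $tA_G+O(t^2)$, and Observation 2 applies. ∎

## 6 A hard determinant inside the grid

A matrix has bandwidth $b$ if its entries more than $b$ places from the diagonal are zero. Appendix A shows that products of band matrices fit in a grid.

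**Claim 3.** *Let $C_1,\dots,C_m$ be $h\times h$ matrices with affine entries and bandwidths $1\le b_i\le h$. Put $f=\det(I-C_m\cdots C_1)$. For some minor $G'$ of a grid of side $O(h+\sum_ib_i)$, an affine substitution turns $\Delta_{G'}$ into $\pm f^2$.*

Appendix B extends the degree bound to covers.

**Claim 4.** *Let $\Phi(u)$ be a square polynomial matrix, and let $P$ be a set of its positions, as many as there are variables. Suppose that, for some value $\gamma$, the system $\Phi_P(u)=\gamma$ has $\delta\ge1$ regular solutions. Then, for independent variable matrices $C_i$ and vectors $u_i$,*
$$\kappa\Big(\prod_{i=1}^{\mu}\det(C_i-\Phi(u_i))\Big)\ge\frac\mu3\log_2\delta .$$

To construct $\Phi$, let $n$ be a power of two. Take $4n$ wires $(y,\varsigma)$, with height $0\le y<2n$ and sign $\varsigma=\pm1$, ordered by height. There are $n$ layers, numbered $\alpha=0,\dots,n-1$. Give them distinct ranks $o_\alpha\in\{0,\dots,n-1\}$ and signs $\sigma_\alpha(0),\sigma_\alpha(1)\in\{\pm1\}$.

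For each slope $g\in\{0,1\}$, layer $\alpha$ has the edges
$$(y,\varsigma)\longrightarrow(y+g,\ \varsigma\,\sigma_\alpha(g))\quad\text{with weight}\quad t^{\,g(n-o_\alpha)}\,u_{\alpha,\,g,\,y\bmod n,\,\varsigma},$$
omitting those that leave the range. Each layer is a matrix of bandwidth 3. Let $\Phi(u)$ be their product. It has $4n^2$ variables.

Fix a starting wire with $y<n$ and a total rise $0\le j<n$. Exactly one path has the least power of $t$. It rises in the $j$ cheapest layers, so its slopes are
$$g_\alpha(j)=\lfloor(j+o_\alpha)/n\rfloor.\tag{2}$$
These $2n^2$ paths belong to distinct entries of $\Phi$. Let $R$ be the $2n^2\times4n^2$ zero-one matrix that records which variables each path uses. Appendix C proves the following.

**Claim 5.** *For $n\ge2^{23}$, the ranks and signs can be chosen so that*
$$\ln\det(I+RR^\top)\ge2^{-22}n^2(\log_2n-650).$$

*Proof of Claim 1.* By Cauchy–Binet, $\det(I+RR^\top)$ is the sum of the squares of all minors of $R$. There are at most $2^{6n^2}$ of them. So for large $n$, some square submatrix $R_0$ has $|\det R_0|=n^{\Omega(n^2)}$.

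Let $P$ be the positions of $\Phi$ that correspond to the rows of $R_0$. Set the variables outside its columns to 1. Divide each entry in $P$ by its least power of $t$, and equate the result to 1.

At $t=0$ these are monomial equations with exponent matrix $R_0$. By the Smith normal form, they have $|\det R_0|$ solutions with nonzero coordinates, all regular. Fix $t\ne0$ small enough that these solutions survive. Then Claim 4 applies with $\delta=n^{\Omega(n^2)}$.

Now interleave two copies of the wires and perform these steps:

1. Map $(\xi,\xi')$ to $(\xi,\xi)$.
2. Apply the layers of $\Phi$ to the first copy.
3. Apply $I-C$ to the second copy.
4. Map $(\xi,\xi')$ to $(\xi+\xi',0)$.

The bandwidths sum to $O(n)$ and the product is $(\Phi+I-C)\oplus0$. So Claim 3 applies to $f=\det(C-\Phi(u))$ with a grid of side $O(n)$.

For large $k$, choose $n=\Theta(k)$ so that this side is at most $k$, and use separate variables in the $\mu$ grids. Observations 2 and 3 and Claim 4 give
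$$\kappa(\Delta_G)=\Omega(\mu k^2\log k).$$
Claim 2 now bounds $T(G)$, and Observation 1 bounds the cost of $A_G^{-1}b$. For bounded $k$, it suffices that there are at least $\mu k^2$ outputs. ∎

## 7 Which networks have easy Hessians

For the upper bound we lift the system, as in [1, 4]. Put $\nu=M^{-\top}(D\dot s+B\dot w)$. By (1), the equation $(H+\epsilon I)\dot x=b$ reads
$$\epsilon\dot\beta=b_\beta-\nu,\qquad\epsilon\dot w=b_w-Z^\top\nu-B^\top\dot s .$$
Substituting these into the definitions of $\dot s$ and $\nu$ gives
$$\begin{bmatrix}\epsilon M+ZB^\top&I+ZZ^\top\\BB^\top-\epsilon D&\epsilon M^\top+BZ^\top\end{bmatrix}\begin{bmatrix}\dot s\\\nu\end{bmatrix}=\begin{bmatrix}b_\beta+Zb_w\\Bb_w\end{bmatrix}.\tag{3}$$
This system takes $O(N)$ operations to form. It has two unknowns per neuron, coupled only along edges of $G$. At $x=0$, $y=0$ it is triangular with diagonal $\epsilon$. All its principal minors are therefore nonzero polynomials, so elimination works in any order outside a hypersurface of inputs.

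**Claim 6.** *Let $\mathcal C$ be a minor-closed class of graphs. The networks with graphs in $\mathcal C$ satisfy $T(G)=O(N)$ if and only if $\mathcal C$ has bounded treewidth. Otherwise infinitely many of them need $\Omega(N\log N)$ operations.*

*Proof.* With bounded treewidth, eliminating (3) along a tree decomposition takes constant work per neuron. For every $k$, the graphs with no $k\times k$ grid minor have bounded treewidth [19]. So if the treewidth is unbounded, $\mathcal C$ contains every grid, and Claim 1 applies. ∎

**Example 1 (sparse layers).** Take $L\ge2a$ layers of width $a$, and let neuron $(\ell,i)$ feed $(\ell+1,i)$ and $(\ell+1,i+1)$. The map $(p,q)\mapsto(p+q,q)$ embeds an $a\times a$ grid in $2a$ layers. There are $\lfloor L/2a\rfloor$ disjoint copies, so
$$T(G)=\Omega(La\log a).$$
A Hessian-vector product costs $O(La)$. No transformation with constant overhead can therefore produce the inverse product, even for these networks.

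Nested dissection [6] solves (3) here with $O(4^iL/a)$ dense eliminations of order $O(a/2^i)$, for each $i\le\log_2a$. If $m\times m$ matrices can be multiplied in $O(m^2)$ operations, block recursion inverts them in $O(m^2)$ as well [21]. The total is then $O(La\log a)$. So any lower bound of higher order for these networks, or likewise for square grids, would rule out quadratic-time matrix multiplication.

**Example 2 (tied weights).** Let $A=A_G$ for the $k\times k$ grid. List the vertices row by row and then column by column, as $v_1,\dots,v_L$ with $L=2k^2$. Starting from $(0,0)$, apply the layers
$$f_\ell(z,z')=\big(z+\gamma_\ell z'x_{v_\ell}+\tfrac14A_{v_\ell v_\ell}x_{v_\ell}^2,\ \ x_{v_\ell}\big).$$
Here $\gamma_\ell=0$ at the start of a row or column, and $\gamma_\ell=A_{v_{\ell-1}v_\ell}$ otherwise. Take the final $z$, which is $\frac12x^\top Ax$, as the loss.

Each layer has two activations and one parameter, and each parameter is used twice. The layer derivatives can be computed from $A$ in $O(L)$ operations, and damping only shifts the diagonal of $A$. By Claim 1, solving the Hessian system for this family takes $\Omega(L\log L)$ operations. So the linear dependence on depth in [1] does not survive weight sharing, even at constant width.

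**Example 3 (planar matchings).** Appendix A writes $\det(C-\Phi(u))$ as the determinant of a matrix whose bipartite graph is planar, with $m=O(n^2)$ vertices. By Kasteleyn's theorem [20], the generic determinant with this pattern is the graph's perfect matching polynomial, up to signs of the variables. The numerator of any program for that polynomial is a cover of it. So evaluating it takes $\Omega(m\log m)$ operations. This is an unconditional counterpart of the relative bound in [11].

## 8 Conclusion

Among minor-closed families of architectures, bounded treewidth is exactly the condition under which an exact damped Newton step costs a constant number of gradients. Beyond it, an unbounded overhead remains however fast matrix multiplication turns out to be.

The result concerns exact rational arithmetic. It does not limit iterative solvers that stop at a fixed accuracy, and its constants are far too small to matter at practical sizes. A natural next question is whether the number of nonzeros in the sparsest Cholesky factor of a graph always bounds the cost of every solver, up to a constant. Claim 1 proves this for grids.

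## References

1. A. Rahimi. The Hessian of tall-skinny networks is easy to invert. arXiv:2601.06096.
2. B. Pearlmutter. Fast exact multiplication by the Hessian. *Neural Computation* 6, 1994.
3. B. Christianson. Cheap Newton steps for optimal control problems: automatic differentiation and Pantoja's algorithm. *Optim. Methods Softw.* 10, 1999.
4. A. Srinivasan and E. Todorov. Computing the Newton-step faster than Hessian accumulation. arXiv:2108.01219.
5. B. Pearlmutter and J. Siskind. Automatic differentiation: inverse accumulation mode. arXiv:2411.18786.
6. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.
7. A. Hoffman, M. Martin and D. Rose. Complexity bounds for regular finite difference and finite element grids. *SIAM J. Numer. Anal.* 10, 1973.
8. J. Demmel. An arithmetic complexity lower bound for computing rational functions, with applications to structured and sparse linear algebra. UCB/EECS-2018-82.
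9. M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
10. R. Andrews. On matrix multiplication and polynomial identity testing. arXiv:2208.01078.
11. R. Curticapean and J. Wang. Planar perfect matching counting is as hard as determinants. arXiv:2606.03975.
12. V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.
13. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
14. R. Andrews and M. Forbes. Ideals, determinants, and straightening. STOC 2022.
15. T. Fassarella and J. V. Pereira. On the degree of polar transformations. *Selecta Math.* 13, 2007.
16. T. Christ, D. Pálvölgyi and M. Stojaković. Consistent digital line segments. *Discrete Comput. Geom.* 47, 2012.
17. G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay and C. Wang. The discrepancy of shortest paths. arXiv:2401.15781.
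18. H. T. Kung and C. Leiserson. Systolic arrays (for VLSI). *Sparse Matrix Proceedings 1978*.
19. N. Robertson and P. Seymour. Graph minors V. Excluding a planar graph. *J. Combin. Theory B* 41, 1986.
20. P. Kasteleyn. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*, 1967.
21. V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

## Appendix A: Laying out band matrices on a grid

We prove Claim 3. Call a tridiagonal matrix *thin* if, for each $i$, at most one of the entries $(i,i+1)$ and $(i+1,i)$ is nonzero. A round of disjoint swaps of adjacent wires is a product of three thin matrices, because
$$\begin{bmatrix}0&1\\1&0\end{bmatrix}=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-1&1\end{bmatrix}\begin{bmatrix}-1&1\\0&1\end{bmatrix}.$$

We apply a matrix $C$ of bandwidth $b$ with a systolic array [18] on the wires $-h,\dots,3h+2$. The input $\xi_p$ starts on wire $2p$, for $1\le p\le h$. Zero all other wires, and let accumulator $q$ start on wire $2q+1$.

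At *offset* $r$, input $p$ is on wire $2p+r$ and accumulator $q$ is on wire $2q+1-r$. One round of swaps changes $r$ by $\pm1$. Input $p$ is then adjacent to accumulator $p+r$, so one thin matrix adds $C_{p+r,p}\xi_p$ to that accumulator for all $p$.

Move $r$ from $0$ to $b$, then to $-b$, then back to $0$. Perform the additions on the first visit to each offset. Finally, copy each accumulator $q$ to wire $2q$ and zero the other wires. These $O(b)$ thin matrices multiply to $C$ padded with zeros.

Doing this for each $C_i$ gives $f=\det(I-T_{m'}\cdots T_1)$, with thin $T_\ell$ and $m'=O(\sum_ib_i)$. Let $\mathcal B$ have identity blocks on its diagonal and $-T_\ell$ in block $(\ell+1,\ell)$, with block indices modulo $m'$. Block elimination gives $\det\mathcal B=f$. Hence the symmetric matrix $\left[\begin{smallmatrix}0&\mathcal B\\\mathcal B^\top&0\end{smallmatrix}\right]$ has determinant $\pm f^2$. Let $G'$ be its graph.

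Draw $G'$ on a cylindrical grid whose first coordinate is taken modulo $2m'$. Put row $(\ell,i)$ of $\mathcal B$ at $(2\ell,2i)$ and column $(\ell,i)$ at $(2\ell+1,2i)$. The identity entries and the diagonal entries of $T_\ell$ are edges of the cylinder. Route an entry of $T_\ell$ between wires $i$ and $i+1$ through $(2\ell+1,2i+1)$ and $(2\ell+2,2i+1)$. By thinness, no other entry uses these two points.

So $G'$ is a minor of the cylinder. A cylinder with $p$ rings of length $q$ is a minor of the grid of side $2p+q$: use the $p$ outermost concentric squares and, along their top sides, the $q$ middle columns. ∎

## Appendix B: The degree bound for covers

### B.1 Covers of determinants are nondegenerate

**Observation 4.** *If a homogeneous polynomial $Q(S_1,\dots,S_\mu)$ in $h\times h$ matrices covers $\prod_i\det S_i$, then the Hessian of $\log Q$ is generically nonsingular.*

*Proof.* In the projective space of forms of a given degree, the counterexamples form a closed set. It is defined by vanishing on $\prod_i\det S_i=0$ and by the identity $\det(Q\nabla^2Q-\nabla Q\nabla Q^\top)=0$.

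This set is invariant under the substitutions $S_i\mapsto L_iS_iU_i$, with $L_i$ and $U_i$ invertible and respectively lower and upper triangular. Borel's fixed point theorem says that a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point. So if a counterexample exists, there is one that these substitutions only rescale.

The scale factor is a character of the group, and so is a Laurent monomial in the diagonal entries of the $L_i$ and $U_i$. A generic matrix has an LU factorization whose pivots are ratios of leading principal minors. Writing $m_{i,a}$ for the leading minor of $S_i$ of order $a$, we get
$$Q=Q(I,\dots,I)\prod_{i,a}m_{i,a}^{\,e_{i,a}}$$
with integer exponents. These minors are distinct irreducible polynomials, so $e_{i,a}\ge0$. Since $Q$ is a cover, $e_{i,h}\ge1$.

At $S_i=I+E_i$, the quadratic term of $\log Q$ is
$$-\frac12\sum_{i,p,q}\Big(\sum_{a\ge\max(p,q)}e_{i,a}\Big)(E_i)_{pq}(E_i)_{qp}.$$
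Every inner sum is positive, so this form is nondegenerate. This is a contradiction. ∎

### B.2 Proof of Claim 4

Write $C$, $u$, $\Phi$, $P$ and $\gamma$ for all $\mu$ copies together. Then $\Phi_P(u)=\gamma$ has $\delta^\mu$ regular solutions $u^{(j)}$.

Let $F(C,u)\in\mathcal P_m$ be a cover. Let $Q(S,u)$ be the lowest nonzero homogeneous part in $S$ of $F(S+\Phi(u),u)$, and let $e$ be its degree. The set $\prod_i\det S_i=0$ is a cone, so $Q$ vanishes on it.

The points $u$ with $Q(\cdot,u)=0$ form a proper algebraic set. The map $\Phi_P$ is locally invertible at each $u^{(j)}$. After perturbing $\gamma$, we may therefore assume that every $Q(\cdot,u^{(j)})$ is nonzero.

By Observation 4, each rational map $S\mapsto\nabla_S\log Q(S,u^{(j)})$ has a generically nonsingular Jacobian. The values it takes at regular points thus contain a dense Zariski open set. Choose a value $\Lambda$ common to these finitely many sets, with regular preimages $S^{(j)}$.

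Consider the following system in $(S,u)$:
$$\nabla_S\log\big(\eta^{-e}F(\eta S+\Phi(u),u)\big)=\Lambda,\qquad\eta S_P+\Phi_P(u)=\gamma .$$
Near each $(S^{(j)},u^{(j)})$ it is holomorphic in $\eta$ at $\eta=0$. There these points are solutions, and the Jacobian is block triangular with nonsingular diagonal blocks. So all $\delta^\mu$ solutions survive for a small $\eta\ne0$, and $F\ne0$ at each of them.

Change variables to $C=\eta S+\Phi(u)$ and clear the denominator. We obtain $\delta^\mu$ regular solutions of
$$\eta\nabla_CF(C,u)=F(C,u)\Lambda,\qquad C_P=\gamma.\tag{4}$$
The map $\Phi$ no longer appears, so we do not pay for computing it.

Replace $F$ by a nearby polynomial that is computed with $m$ multiplications. The regular solutions survive. By the Baur–Strassen theorem [13], this polynomial and all its first derivatives can be computed with $3m$ multiplications.

Introduce one unknown and one quadratic equation for each multiplication. The equations (4) become affine, and the solutions remain isolated. By Bézout's theorem, the number of isolated solutions is at most the product of the degrees. Hence $\delta^\mu\le2^{3m}$. ∎

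## Appendix C: Paths with a large incidence determinant

We prove Claim 5. Write $\Psi(X)=\ln\det(I+XX^*)$. Fix $\rho=2^{-10}$ and $m=\rho^2n\ge8$.

We keep a small fraction of the columns and merge the layers along a binary tree. Random signs make the two halves of a merge far from parallel in most directions. Each of those directions gains a constant factor of volume, and a deterministic bound limits the loss in the others.

### C.1 A periodic version of the paths

The matrix $R$ is invariant under translations of $(y,\varsigma)$ in $\mathbb Z_n\times\{\pm1\}$. The Fourier transform splits it into one block per character. For the character $\zeta^y\varsigma$, where $\zeta^n=1$, the block is
$$R_\zeta[j,(\alpha,g)]=[g_\alpha(j)=g]\prod_{\beta<\alpha}\sigma_\beta(g_\beta(j))\,\zeta^{g_\beta(j)}.\tag{5}$$
Thus $\Psi(R)\ge\sum_\zeta\Psi(R_\zeta)$.

Now let slopes range over $\mathbb Z_n$, and draw all signs $\sigma_\alpha(g)$ independently and uniformly. Give each dyadic interval of $\ell$ layers the index set $\mathbb Z_{n\ell}$. For each interval $\mathcal I$ of length $2\ell$, draw an independent uniform offset $o_{\mathcal I}\in\mathbb Z_{n\ell}$. An index $j$ of $\mathcal I$ gives its earlier and later halves $\mathcal I_0,\mathcal I_1$ the indices
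$$j_0=\lfloor j/2\rfloor,\qquad j_1=\lceil j/2\rceil+o_{\mathcal I}.$$
Each of these maps is two-to-one, and together they determine $j$.

Continuing down to single layers defines slopes $g_\alpha(j)\in\mathbb Z_n$. For fixed $\zeta$, define $X_{\mathcal I}$ by formula (5) with these slopes and with $\alpha,\beta\in\mathcal I$, keeping only the columns $0\le g<m$. Let $X^\zeta$ be this matrix for the interval of all $n$ layers. We will show that
$$\mathbb E\,\Psi(X^\zeta)\ge\tfrac14mn(\log_2n-650).\tag{6}$$

First we check that (6) implies Claim 5. By induction,
$$g_\alpha(j)=\lfloor(j+e_\alpha)/|\mathcal I|\rfloor\bmod n,$$
where the integers $e_\alpha$ are distinct modulo $|\mathcal I|$. Indeed, a merge replaces $e_\alpha$ by $2e_\alpha$ in the first half and by $2e_\alpha+2o_{\mathcal I}+1$ in the second.

Split the $n^2$ rows of $X^\zeta$ into the windows $pn\le j<(p+1)n$. In window $p$, the slopes are those of (2) with $o_\alpha=e_\alpha\bmod n$, shifted by constants $\bar g_\alpha=p+\lfloor e_\alpha/n\rfloor$. Let $R^{(p)}$ be the incidence matrix with these ranks and the signs $\sigma_\alpha(\bar g_\alpha+g)$. It does not depend on $\zeta$.

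The nonzero columns of the window are distinct columns of $R^{(p)}_\zeta$, multiplied by scalars of modulus one. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Therefore
$$\sum_\zeta\Psi(X^\zeta)\le\sum_p\sum_\zeta\Psi(R^{(p)}_\zeta)\le\sum_p\Psi(R^{(p)}).$$
Both outer sums have $n$ terms. So for some outcome and some $p$, the value $\Psi(R^{(p)})$ is at least the right side of (6), which is the bound in Claim 5.

### C.2 One merge

Let $|\mathcal I|=2\ell$. For an index $i$ of $\mathcal I_0$, put $\chi(i)=\prod_{\beta\in\mathcal I_0}\sigma_\beta(g_\beta(i))\zeta^{g_\beta(i)}$. Define the isometries
$$(J_0\xi)(j)=\xi(j_0)/\sqrt2,\qquad(J_1\xi)(j)=\chi(j_0)\xi(j_1)/\sqrt2 .$$
Then
$$X_{\mathcal I}=Y(X_{\mathcal I_0}\oplus X_{\mathcal I_1}),\qquad Y=\sqrt2\,[\,J_0\ \ J_1\,].$$

Divide row $j$ of $Y$ by $\chi(j_0)$, and multiply column $i$ of its first half by $\chi(i)$. After a permutation of columns, $Y$ becomes the identity plus the cyclic shift of order $2n\ell$. Its singular values, in increasing order and indexed from $i=0$, are therefore
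$$2\sin\frac{\pi\lceil i/2\rceil}{2n\ell}\ \ge\ \frac{i}{n\ell}.\tag{7}$$

Let $P_0$ and $P_1$ be the orthogonal projections onto the column spaces of $J_0X_{\mathcal I_0}$ and $J_1X_{\mathcal I_1}$. Let $b\le m\ell$ be the number of singular values of $P_0P_1$ that exceed $1/2$.

Put $q_\ell=(m-1)\ell+1$, so that $q_{2\ell}=2q_\ell-1$. Let $v_{\mathcal I}$ be the product of the $q_{|\mathcal I|}$ largest singular values of $X_{\mathcal I}$. For a single layer the $m$ columns are orthonormal, so this product is 1.

**Observation 5.** *Every $v_{\mathcal I}$ is positive. With $\psi(b)=b\ln(5n\ell/b)$ and $\psi(0)=0$,*
$$\ln v_{\mathcal I}\ge\ln v_{\mathcal I_0}+\ln v_{\mathcal I_1}+\tfrac12(m-1)\ell-\ln\ell-\psi(b).$$

*Proof.* Assume positivity for the halves, and write $q=q_\ell$. Restrict each half to its top $q$ right singular vectors. Then $X_{\mathcal I}$ restricts to $Y'\Sigma$. Here $Y'$ is $Y$ restricted to the corresponding $2q$ left singular vectors, and $\Sigma$ is diagonal with determinant $v_{\mathcal I_0}v_{\mathcal I_1}$.

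Each half has at most $\ell$ nonzero entries in any row or column, all of modulus one. So $\|\Sigma\|\le\ell$. Taking exterior powers of order $2q-1$ gives
$$v_{\mathcal I}\ge\|{\wedge^{2q-1}}Y'\|\;v_{\mathcal I_0}v_{\mathcal I_1}/\ell .$$

The singular values of $Y'$ come in pairs $\sqrt{2(1\pm c_i)}$. Here $c_1\ge\dots\ge c_q$ are the cosines of the principal angles between the column spaces of its two halves. These spaces lie in the ranges of $P_0$ and $P_1$, so $c_i\le1/2$ for $i>b$.

The norm of the exterior power is the product of all these values except the smallest. We bound it pair by pair.

- Pair 1 contributes its larger member, which is at least 1.
- A pair $i$ with $2\le i\le b+1$ contributes at least $(i-1)/(n\ell)$. Its smaller member is the $i$th smallest singular value of $Y'$, which is at least that of $Y$, so (7) applies.
- Every other pair contributes $2\sqrt{1-c_i^2}\ge\sqrt3$.

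Hence
$$\|{\wedge^{2q-1}}Y'\|\ge\sqrt3^{\,q-1}\prod_{i=1}^b\frac{i}{\sqrt3\,n\ell}\ge\sqrt3^{\,q-1}e^{-\psi(b)},$$
using $b!\ge(b/e)^b$ and $\sqrt3\,e<5$. Finally, $\ln\sqrt3>1/2$. ∎

### C.3 Few directions are nearly parallel

**Observation 6.** *If $\ell\ge1/\rho$, then $\mathbb E\,b\le5\rho m\ell$.*

*Proof.* Let $\mathcal S$ be the last $\rho\ell$ layers of $\mathcal I_0$, which form a dyadic interval. Let $P$ project onto the span of the columns of $J_0X_{\mathcal I_0}$ from the layers before $\mathcal S$. Then $P_0-P$ has rank at most $\rho m\ell$, so
$$b\le\rho m\ell+4\|PP_1\|_F^2=\rho m\ell+4\operatorname{tr}(PP_1).\tag{8}$$
The projection $P$ depends neither on the signs in $\mathcal S$ nor on $o_{\mathcal I}$.

Let $S$ be diagonal with $S_{jj}=\prod_{\beta\in\mathcal S}\sigma_\beta(g_\beta(j))$. Then $P_1=SQS$, where $Q$ is a projection that does not depend on the signs in $\mathcal S$.

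Write $j\sim j'$ if the two indices give the same slopes throughout $\mathcal S$. These slopes determine the index of $\mathcal S$, so every class has $2/\rho$ elements. Averaged over the signs in $\mathcal S$, the product $S_{jj}S_{j'j'}$ is 1 if $j\sim j'$ and 0 otherwise. So the average of $\operatorname{tr}(PP_1)$ over those signs is
$$\sum_{j\sim j'}P_{jj'}Q_{j'j}\le\sum_{j\sim j'}\tfrac12\big(P_{jj}Q_{jj}+P_{j'j'}Q_{j'j'}\big)=\frac2\rho\sum_jP_{jj}Q_{jj}.$$
The inequality holds because $P$ and $Q$ are positive semidefinite.

Let $\Pi$ project onto the column space of $X_{\mathcal I_1}$. Then $Q_{jj}=\frac12\Pi_{j_1j_1}$. The offset $o_{\mathcal I}$ makes $j_1$ uniform, and it is independent of $P$ and $\Pi$. Averaging over it replaces $Q_{jj}$ by
$$\frac{\operatorname{tr}\Pi}{2n\ell}\le\frac{\rho^2}2 .$$
Since $\operatorname{tr}P\le m\ell$, we get $\mathbb E\operatorname{tr}(PP_1)\le\rho m\ell$. Now apply (8). ∎

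### C.4 Summing over the tree

The function $\psi$ is concave and increasing on $[0,n\ell]$. For $\ell\ge1/\rho$, Observation 6 and Jensen's inequality give
$$\mathbb E\,\psi(b)\le15\rho\ln(1/\rho)\,m\ell\le m\ell/8 .$$
We have $m\ge8$ and $\ln\ell\le\ell/2$. By Observation 5, such a merge adds at least $m\ell/4$ to the expected log-volume.

For the ten smaller values of $\ell$, we use $\psi(b)\le m\ell\ln(5/\rho^2)\le16m\ell$. Such a merge loses at most $16m\ell$.

There are $n/(2\ell)$ merges for each $\ell$. So the product $v$ for the interval of all layers satisfies
$$\mathbb E\ln v\ge\frac{mn}2\Big(\frac{\log_2n-10}4-160\Big)=\frac{mn}8(\log_2n-650).$$
Since $\Psi(X^\zeta)\ge2\ln v$, this proves (6), and with it Claim 5. ∎
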